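\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\t{\theta}
\def\w{\omega}
\def\e{\varepsilon}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\begin{document}
\title{Minimum-Power Stimuli for Neuron Populations\\ with an Arbitrary Common Phase Response Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much power, $E=\int I^2dt$, one stimulus needs to control the spike timing of noise-free phase-model neurons that have different frequencies and share an arbitrary $C^1$ phase response curve (PRC). For uncoupled neurons with uniformly distributed initial phases, we prove that the entropy removed by the stimulus, integrated over all real frequencies, lies between $c_-E$ and $c_+E$, whatever its amplitude and duration. The constants are explicit in two norms of the PRC, and both are optimal for every value of these norms. This extends the nonlinear Plancherel identity of the integrable single-harmonic models to all PRCs. Suppose further that the frequencies are positive and have a density, that the PRC has least period $2\pi$, and that the duration and a frequency-dependent target phase may be chosen freely. We show that the least power that resets a fraction $p<1$ of the neurons with precision $\e$ is then of order $W\ln(1/\e)$, where $W$ is the least bandwidth containing that fraction. This holds under every amplitude bound, and we find the exact constant for the sinusoidal PRC. A lower bound of the same order survives any mean-field coupling that leaves the uniform state stationary and has gain below an explicit threshold.
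\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A stimulating electrode delivers the same current to many neurons, whose natural frequencies differ and whose phases are usually unknown. Phase models describe this situation with one equation per neuron, in which the effect of the current is given by the phase response curve (PRC) \cite{Brown04}. For one neuron, the stimulus of least power that produces a spike at a given time was analyzed by Moehlis, Shea-Brown and Rabitz \cite{Moehlis06}. Dasanayake and Li \cite{DL} derived it in closed form, with and without an amplitude bound, for the sinusoidal, SNIPER and theta models. They viewed their solution as a fundamental limit for a single cell, and pointed to networks with different frequencies as the next problem.

Much has since been learned about the design of such stimuli. For example, finite ensembles of the standard models were shown to be controllable, with optimal inputs found analytically for one or two neurons and numerically for more \cite{LDR}; optimal entraining waveforms for ensembles were obtained by averaging, which assumes weak periodic forcing \cite{Harada10,ZL}; and Lyapunov and numerical methods were used to shape phase distributions \cite{MM}. These works do not bound the power of every stimulus from below, independently of its strength and duration.

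Bounds of that kind are known when the PRC has a single harmonic. The phases then evolve by M\"obius maps \cite{MMS}, and the model is the Riccati form of a Zakharov--Shabat or Krein system. The nonlinear Plancherel identity for these systems \cite{TT,Denisov} expresses the power as an integral over frequencies. It has been used to design minimum-energy pulses in magnetic resonance \cite{Epstein}, and related trace formulas bound the lengths of spectral gaps \cite{Korotyaev}. The proofs use analytic continuation in the frequency, which a second harmonic destroys. Gorodetski and Kleptsyn \cite{GK} carried one consequence of the linear theory, log-H\"older continuity of the rotation number, over to general circle maps. To our knowledge, no counterpart of the Plancherel identity was known for a general PRC.

In this paper, we prove such a counterpart for noise-free neurons with any common $C^1$ PRC. It is a two-sided inequality between power and entropy with optimal constants (Theorem~\ref{thm:main}). In place of analyticity, the proof uses the fact that of two neurons at the same phase, the one with the higher frequency overtakes the other, whatever the stimulus. We count these overtakings, in the spirit of the interaction functionals of one-dimensional kinetic theory \cite{Bony}, and compare the count with the entropy through the Lebedev--Milin inequality \cite{Duren}.

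Section~\ref{sec:model} describes the population and the control problem. In Section~\ref{sec:results}, we prove the inequality and use it to find the order of the minimum power for resetting uncoupled neurons, under unbounded and bounded control. We then derive lower bounds for finitely many neurons with prescribed spike counts and for weakly coupled networks. Section~\ref{sec:conclusion} states what remains open.

\section{Optimal Control of a Spiking Population}
\label{sec:model}
Let $\T=\R/2\pi\mathbb{Z}$. The neuron with natural frequency $\w$ obeys
\begin{equation}
\label{eq:model}
\dot\t=\w+Z(\t)I(t),
\end{equation}
and spikes when $\t$ reaches a multiple of $2\pi$. The nonconstant PRC $Z\in C^1(\T)$ and the stimulus $I\in L^2(0,T)$ are common to all neurons. As in \cite{DL}, we call $E=\int_0^TI^2dt$ the power. We write $Z=\sum_kZ_ke^{ik\t}$ and set
\begin{equation}
\label{eq:constants}
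a=\int_\T Z'^2\,d\t,\qquad b=\int_\T(Z-Z_0)^2\,d\t,\qquad c_\pm=\frac{a\pm\sqrt{a(a-b)}}{2}.
\end{equation}
By Parseval's identity $a\geq b>0$, and $a=b$ exactly when $Z_k=0$ for all $|k|\geq2$. The numbers $c_\pm$ are the roots of $c^2-ac+ab/4=0$.

The frequencies have a probability density $g$. The initial phases are unknown, so we take them uniform on $\T$ and independent of $\w$, and call this state incoherent. Given $p,\e\in(0,1)$ and $M\in(0,\infty]$, we consider the resetting problem
\begin{align}
\label{eq:problem}
E^*_M(p,\e)=\inf_{T,\,I,\,\t^*}\quad&\int_0^TI(t)^2dt\\
{\rm s.t.}\quad&\Pr\big[\,\mathrm{dist}_\T\big(\t(T),\t^*(\w)\big)\leq\pi\e\,\big]\geq p,\nonumber\\
&|I(t)|\leq M,\quad\forall\,t,\nonumber
\end{align}
where $\t^*$ is a measurable target phase. After such a stimulus, a fraction $p$ of the neurons fire on a schedule that depends only on their frequency, within a window of $\e$ periods. The choice $\t^*\equiv0$ asks them all to spike at time $T$, so a lower bound for \eqref{eq:problem} also applies to simultaneous spiking.

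The answer depends on $g$ through the bandwidth
\[
W(p)=\inf\Big\{|\Omega|:\int_\Omega g\,d\w\geq p\Big\},
\]
where $|\Omega|$ is Lebesgue measure. On $[0,1)$, $W$ is the inverse of $s\mapsto\int_0^sg^*$, with $g^*$ the decreasing rearrangement of $g$. Hence $W$ is continuous there, and $\int q\,d\w\geq W(p)$ whenever $0\leq q\leq1$ and $\int qg\,d\w\geq p$.

Let $\rho(t,\t,\w)$ be the probability density of the phase of a neuron with frequency $\w$. It is defined for every real $\w$, whether or not that frequency occurs in the population. Its entropy relative to the uniform density, and the total over all frequencies, are
\begin{equation}
\label{eq:entropy}
h_t(\w)=\int_\T\rho\ln(2\pi\rho)\,d\t\geq0,\qquad S(t)=\int_\R h_t(\w)\,d\w .
\end{equation}
By Jensen's inequality, every bounded real function $\phi$ satisfies
\begin{equation}
\label{eq:gibbs}
h_t\geq\int_\T\phi\rho\,d\t-\ln\Big(\frac1{2\pi}\int_\T e^{\phi}d\t\Big).
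\end{equation}

\section{Minimum-Power Stimulus for Specified Timing Precision}
\label{sec:results}
We treat uncoupled neurons first and add coupling afterwards.

\subsection{Uncoupled Neurons with an Arbitrary PRC}

\subsubsection{The Power--Entropy Inequality}
\label{sec:sumrule}
At a single frequency, the elementary estimate is $h_T\leq\max|Z'|\sqrt{TE}$. It gives no lower bound on $E$ when $T$ is free. Integration over the frequencies removes $T$.

\begin{theorem}
\label{thm:main}
Let $Z\in C^1(\T)$ be nonconstant and let the initial phases be uniform for every $\w\in\R$. Then, for all $T>0$ and $I\in L^2(0,T)$,
\begin{equation}
\label{eq:main}
c_-\int_0^TI^2dt\ \leq\ \int_\R h_T(\w)\,d\w\ \leq\ c_+\int_0^TI^2dt .
\end{equation}
For every pair $a\geq b>0$, there is a $C^1$ PRC with these values in \eqref{eq:constants} for which neither constant can be improved.
\end{theorem}

With coupled networks in mind, we prove two lemmas for the more general equation
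\[
\dot\t=\w+v(t,\t),\qquad\int_0^T\|v(t,\cdot)\|_{C^1}^2\,dt<\infty,
\]
and for any initial probability densities $\rho_0(\cdot,\w)$ that are bounded uniformly in $\w$. The flow $\Theta^\w_t(x)$, lifted to $\R$, has derivative $J_t(x)=\exp\int_0^tv_\t(s,\Theta^\w_s(x))\,ds$, and $\rho(t,\Theta^\w_t(x),\w)=\rho_0(x,\w)/J_t(x)$. Thus $\rho$ and $h_t$ are bounded uniformly in $t$ and $\w$. The deviation $\sigma=\rho-1/2\pi$ satisfies, in distributions,
\begin{equation}
\label{eq:sigma}
\partial_t\sigma+\w\,\partial_\t\sigma+\partial_\t(v\sigma)=-\frac{v_\t}{2\pi}.
\end{equation}
The formula for $J_t$ and the identity $\int_\T v_\t\,d\t=0$ give
\begin{equation}
\label{eq:balance}
h_T(\w)-h_0(\w)=-\int_0^T\!\!\int_\T v_\t\,\sigma\,d\t\,dt .
\end{equation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2((0,T)\times\T)$. For a real weight $\chi\in L^1(\R)\cap L^2(\R)$, let
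\[
n_\chi(t,\t)=\int_\R\chi(\w)\,\sigma(t,\t,\w)\,d\w,\qquad D(\w)=\int_0^T\!\!\int_\T v\rho\,d\t\,dt .
\]
The bounded function $D$ is the mean phase advance caused by $v$. We also use the Hilbert transform $H\chi(\w)=\pi^{-1}\,\mathrm{p.v.}\!\int\chi(\tilde\w)(\w-\tilde\w)^{-1}d\tilde\w$. It is an isometry of $L^2(\R)$ with $H^2=-1$. Its truncations $H_\delta$ to $|\w-\tilde\w|>\delta$ are uniformly bounded on $L^2(\R)$ and converge strongly to $H$.

\begin{lemma}
\label{lem:cross}
The map $\chi\mapsto n_\chi$ extends continuously to all real $\chi\in L^2(\R)$, and
\begin{align}
\label{eq:one}
\|n_\chi\|^2&\leq\int_\R D\,\chi\,H\chi\,d\w+\int_\R\chi^2\,(h_T+h_0)\,d\w,\\
\label{eq:two}
\|n_\chi\|^2+\|n_{H\chi}\|^2&\leq\int_\R\big[\chi^2+(H\chi)^2\big](h_T+h_0)\,d\w .
\end{align}
\end{lemma}

\begin{proof}
Let $r_k=\int_\T e^{ik\t}\rho\,d\t$ and $u_k=\int_\T e^{ik\t}v\rho\,d\t$, so that $\dot r_k=ik(\w r_k+u_k)$. A tilde marks the same quantities at a second frequency $\tilde\w$. For $k\neq0$,
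\[
\frac{d}{dt}\,\frac{r_k\overline{\tilde r_k}}{ik}=(\w-\tilde\w)\,r_k\overline{\tilde r_k}+u_k\overline{\tilde r_k}-r_k\overline{\tilde u_k}.
\]
By Parseval's identity, the sums of $u_k\overline{\tilde r_k}$ and of $r_k\overline{\tilde u_k}$ over all $k\in\mathbb{Z}$ both equal $2\pi\int v\rho\tilde\rho\,d\t$. Their difference over $k\neq0$ is therefore $\tilde u_0-u_0$. This is where we use that both neurons feel the same $v$. Also $\sum_{k\neq0}r_k\overline{\tilde r_k}=2\pi\int\sigma\tilde\sigma\,d\t$. We integrate in time and sum over $k\neq0$, which the Cauchy--Schwarz inequality and the boundedness of $\rho$ justify. The result is the overtaking identity
\begin{equation}
\label{eq:cross}
(\w-\tilde\w)\,\langle\sigma,\tilde\sigma\rangle=\frac{D(\w)-D(\tilde\w)}{2\pi}+\Bigg[\sum_{k\neq0}\frac{r_k\overline{\tilde r_k}}{2\pi ik}\Bigg]_{t=0}^{t=T}.
\end{equation}

The first Lebedev--Milin inequality \cite[Ch.~5]{Duren} states that a real trigonometric polynomial $\phi=\sum_{k\neq0}\phi_ke^{ik\t}$ satisfies $\ln\big(\frac1{2\pi}\int_\T e^\phi d\t\big)\leq\sum_{k\geq1}k|\phi_k|^2$. Taking $\phi_k=\overline{r_k}/|k|$ for $0<|k|\leq N$ in \eqref{eq:gibbs} and letting $N\to\infty$ gives its dual form,
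\begin{equation}
\label{eq:LM}
\sum_{k\neq0}\frac{|r_k(t,\w)|^2}{2|k|}\leq h_t(\w).
\end{equation}

Now let $\chi\in L^1\cap L^2$. Multiply \eqref{eq:cross} by $\chi(\w)\chi(\tilde\w)/(\w-\tilde\w)$ and integrate over $|\w-\tilde\w|>\delta$. The left side tends to $\|n_\chi\|^2$ as $\delta\to0$. The right side equals
\[
\int_\R D\,\chi\,H_\delta\chi\,d\w+\Bigg[\sum_{k\neq0}\frac1{2ik}\int_\R\chi r_k\,\overline{H_\delta(\chi r_k)}\,d\w\Bigg]_{t=0}^{t=T}.
\]
By \eqref{eq:LM} the series is dominated uniformly in $\delta$, so in the limit $H_\delta$ is replaced by $H$. Since $H$ is an isometry, the limiting series at time $t$ has modulus at most
\[
\sum_{k\neq0}\frac1{2|k|}\int_\R\chi^2|r_k|^2d\w\leq\int_\R\chi^2h_t\,d\w .
\]
This proves \eqref{eq:one} on $L^1\cap L^2$. Because $D$, $h_0$ and $h_T$ are bounded, it follows that $\|n_\chi\|\leq C\|\chi\|_{L^2}$. The map and the inequality therefore extend to $L^2$. Finally, add \eqref{eq:one} for $\chi$ and for $H\chi$. The terms containing $D$ cancel because $H^2=-1$, which gives \eqref{eq:two}.
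\end{proof}

The estimate closes for the Lorentzian weights $w_R$, $R>0$, which satisfy
\begin{equation}
\label{eq:lorentz}
w_R=\frac{R^2}{\w^2+R^2},\qquad Hw_R=\frac{\w}{R}\,w_R,\qquad w_R^2+(Hw_R)^2=w_R .
\end{equation}

\begin{lemma}
\label{lem:close}
Suppose that $S(0)<\infty$, and let $\Lambda=\|v_\t\|+\sqrt{2S(0)}$. Then $S(T)+S(0)\leq\Lambda^2$, and every real $\chi\in L^2(\R)$ satisfies $\|n_\chi\|\leq\Lambda\,\|\chi+iH\chi\|_{L^\infty}$.
\end{lemma}

\begin{proof}
The number $Y_R=\int w_R(h_T+h_0)\,d\w$ is finite. By \eqref{eq:two} and \eqref{eq:lorentz}, $\|n_{w_R}\|^2\leq Y_R$. By \eqref{eq:balance},
\[
Y_R=2\int_\R w_Rh_0\,d\w-\langle v_\t,n_{w_R}\rangle\leq2S(0)+\|v_\t\|\sqrt{Y_R}.
\]
Hence $\sqrt{Y_R}\leq\Lambda$. As $R\to\infty$, $w_R$ increases to $1$, which gives the first claim. The second follows from the first and \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
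Here $v=ZI$, $\|v_\t\|^2=aE$ and $h_0=0$. We may assume $E>0$. Let $S_R=\int w_Rh_T\,d\w$. By Lemma~\ref{lem:close}, $S_R$ increases to $S=S(T)\leq aE$. Equations \eqref{eq:balance}, \eqref{eq:two} and \eqref{eq:lorentz} give
\[
S_R=-\langle v_\t,n_{w_R}\rangle,\qquad\|n_{w_R}\|^2+\|n_{Hw_R}\|^2\leq S_R .
\]
Both norms are thus bounded in $R$, and
\begin{equation}
\label{eq:quad}
S_R^2\leq aE\,\big(S_R-\|n_{Hw_R}\|^2\big).
\end{equation}

To estimate the last term, integrate \eqref{eq:sigma} against $w_R/R$ over $|\w|\leq N$ and let $N\to\infty$. Using the continuity in Lemma~\ref{lem:cross} and $\int w_R\,d\w=\pi R$, we obtain
\[
\frac1R\big[\partial_tn_{w_R}+\partial_\t(v\,n_{w_R})\big]+\partial_\t n_{Hw_R}=-\frac{v_\t}{2}
\]
in distributions on $(0,T)\times\T$. The functions $n_{w_R}$ and $v\,n_{w_R}$ are bounded in $L^1$, so the first term tends to zero as $R\to\infty$. The family $n_{Hw_R}$ is bounded in $L^2$ and has mean zero in $\t$. It therefore converges weakly to $-\frac12(Z-Z_0)I$, and $\liminf\|n_{Hw_R}\|^2\geq bE/4$. Then \eqref{eq:quad} gives $S^2\leq aE\,(S-bE/4)$, which is \eqref{eq:main}.

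For optimality, let $\zeta=\sqrt{b/\pi}$ and choose $\alpha\in(0,\frac12]$ with $4\alpha(1-\alpha)=b/a$. Consider the skewed cosine
\[
Z(\t)=\begin{cases}\zeta\cos\dfrac{\t}{2\alpha},&0\leq\t\leq2\pi\alpha,\\[2mm]
\zeta\cos\dfrac{2\pi-\t}{2(1-\alpha)},&2\pi\alpha\leq\t\leq2\pi .\end{cases}
\]
It is $C^1$, has mean zero, and has $\int Z^2d\t=b$. The integrals of $Z'^2$ over its decreasing and increasing arcs are $b/(4\alpha)$ and $b/(4(1-\alpha))$. Their sum is $a$ and their product is $ab/4$, so they equal $c_+$ and $c_-$.

Take $I\equiv1$, so that $E=T$ and $0\leq h_T/T\leq\max|Z'|$. We have
\begin{equation}
\label{eq:hJ}
h_T=-\frac1{2\pi}\int_\T\ln J_T\,dx=\frac1{2\pi}\int_\T(J_T-1-\ln J_T)\,dx .
\end{equation}
If $|\w|>\zeta$, then $J_T(x)=[\w+Z(\Theta^\w_T(x))]/[\w+Z(x)]$. Hence $h_T$ is bounded in $T$, and $h_T\leq C/\w^2$ for $|\w|\geq2\zeta$ with $C$ independent of $T$. If $|\w|<\zeta$, all trajectories but one converge to the point $\t_s$ of the decreasing arc where $Z(\t_s)=-\w$, and $h_T/T\to|Z'(\t_s)|$. Since $d\w=|Z'(\t_s)|\,d\t_s$, dominated convergence gives $S/E\to c_+$ as $T\to\infty$. For $I\equiv-1$ the stable point lies on the increasing arc, and in the same way $S/E\to c_-$.
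\end{proof}

For the sinusoidal PRC $z_d\sin\t$ and the SNIPER PRC $z_d(1-\cos\t)$, we have $a=b=\pi z_d^2$. The two bounds then coincide, and we recover the known nonlinear Plancherel identity in the form $S=\pi z_d^2E/2$. For $Z=\sin\t+\frac12\sin2\t$ we find $c_\pm=\pi(1\pm\sqrt{3/8})$, so every stimulus satisfies $1.21\,E\leq S\leq5.07\,E$.

\subsubsection{Resetting a Population with Unbounded Control}
The upper bound in \eqref{eq:main} limits what any stimulus can do.

\begin{theorem}
\label{thm:lower}
Let $g$ be any probability density and let $L=\ln(1/\e)$. For every $M\in(0,\infty]$,
\begin{equation}
\label{eq:lower}
E^*_M(p,\e)\geq\frac{L}{c_+}\,W\Big(p-\frac{\ln2}{L}\Big).
\end{equation}
If $Z$ is odd and $g$ vanishes on $(-\infty,0)$, the right side can be doubled.
\end{theorem}

\begin{proof}
Take a feasible stimulus. Let $P(\w)$ be the probability that a neuron of frequency $\w$ ends in its target arc, which has length $2\pi\e$. In \eqref{eq:gibbs}, take $\phi=L$ on this arc and $\phi=0$ elsewhere. This gives $h_T\geq LP-\ln2$. Hence $q=\min(1,h_T/L)$ satisfies $\int qg\,d\w\geq p-L^{-1}\ln2$, and
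\[
\int_{\{g>0\}}h_T\,d\w\geq L\int_{\{g>0\}}q\,d\w\geq L\,W\Big(p-\frac{\ln2}{L}\Big).
\]
The left side is at most $c_+E$ by Theorem~\ref{thm:main}. If $Z$ is odd, the map $(\t,\w)\mapsto(-\t,-\w)$ preserves \eqref{eq:model}. Then $h_T$ is even, and $\int_0^\infty h_T\,d\w\leq c_+E/2$.
\end{proof}

\subsubsection{Resetting a Population with Bounded Control}
We now show that the order $W(p)\ln(1/\e)$ is attained under any amplitude bound. The stimulus is a train of weak, identical pulses with irregular pauses. Synchronization by random pulses and by random circle maps is well known \cite{Antonov,Nakao}. We give the argument in full because we need to track the power.

\begin{theorem}
\label{thm:law}
Let $Z\in C^1(\T)$ have least period $2\pi$, and set $c_0=\pi\max_{k\geq1}k|Z_k|^2$. Let $g$ be a probability density on $(0,\infty)$, $p\in(0,1)$ and $M\in(0,\infty]$. Then
\begin{equation}
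\label{eq:law}
\frac{W(p)}{c_+}\leq\liminf_{\e\to0}\frac{E^*_M(p,\e)}{\ln(1/\e)}\leq\limsup_{\e\to0}\frac{E^*_M(p,\e)}{\ln(1/\e)}\leq\frac{W(p)}{c_0}.
\end{equation}
For the sinusoidal PRC $Z=z_d\sin\t$,
\begin{equation}
\label{eq:exact}
\lim_{\e\to0}\frac{E^*_M(p,\e)}{\ln(1/\e)}=\frac{4\,W(p)}{\pi z_d^2}.
\end{equation}
Both statements remain true if $I$ is required to be smooth and charge-balanced, $\int_0^TI\,dt=0$.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:lower}. The sinusoidal PRC is odd and has $c_+/2=c_0=\pi z_d^2/4$, so \eqref{eq:exact} follows from the doubled lower bound and the last inequality in \eqref{eq:law}. We prove that inequality in three steps.

\emph{Step 1: the pulse.} Fix $\delta>0$. Choose a compact set $\Omega\subset(0,\infty)$ with $\int_\Omega g>p$ and $|\Omega|<W(p)+\delta$. Let $k$ attain the maximum in $c_0$. Since $Z$ has least period $2\pi$, there is a finite set $\mathcal J$ of positive integers, with greatest common divisor $1$, such that $Z_j\neq0$ for $j\in\mathcal J$. Write $\hat\psi(\nu)=\int\psi(t)e^{i\nu t}dt$. There is a real $\psi\in C_c^\infty(0,\ell)$, for some $\ell$, such that
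\[
\int\psi\,dt=0,\qquad\int\psi^2dt<\frac{k\,(W(p)+\delta)}{\pi},\qquad|\hat\psi|>1\text{ on }k\Omega,\qquad\hat\psi\neq0\text{ on }j\Omega\ \ (j\in\mathcal J).
\]
To see this, first choose an even, nonnegative $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ with the last two properties and with $\int\hat\psi^2d\nu$ close to $2k|\Omega|$. Approximate its inverse transform in $L^1\cap L^2$ by a smooth, compactly supported function of mean zero, and translate it.

Let $\Phi=\Theta^\w_\ell$ be the phase map of the pulse $I=\lambda\psi$. During the pulse, $\t(t)=x+\w t+O(\lambda)$. Hence, uniformly in $x$ and $\w\in\Omega$,
\[
\ln\Phi'(x)=\lambda Y(x)+o(\lambda),\qquad Y(x)=\int\psi(t)Z'(x+\w t)\,dt .
\]
The $j$th Fourier coefficient of $Y$ is $ijZ_j\hat\psi(j\w)$. As in \eqref{eq:hJ},
\[
\gamma(\w):=-\frac1{2\pi}\int_\T\ln\Phi'\,dx=\lambda^2\sum_{j\geq1}j^2|Z_j|^2|\hat\psi(j\w)|^2+o(\lambda^2).
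\]
We can therefore fix $\lambda>0$ so small that $|\lambda\psi|\leq M$ and the following hold for all $\w\in\Omega$. First, $\gamma(\w)>\gamma_0:=\lambda^2k^2|Z_k|^2$. Second, the periodic function $f(x)=\Phi(x)-x$ has Fourier coefficients $f_j\neq0$ for $j\in\mathcal J$.

\emph{Step 2: uniform phase shifts.} Fix $\w\in\Omega$ and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,2\pi)$. Apply the recursion $x_i=\Phi(x_{i-1}+\xi_i)$ to $x_0\in(0,2\pi)$ and to $x_0^*=0$. The phases $U_i=x^*_{i-1}+\xi_i$ modulo $2\pi$ are uniform and independent of the past. The gap $d_i=x_i-x_i^*$ stays in $(0,2\pi)$ and satisfies
\[
d_i-d_{i-1}=f(U_i+d_{i-1})-f(U_i).
\]
It is thus a bounded martingale whose increments have conditional variance $Q(d_{i-1})$, where $Q(d)=\sum_j|f_j|^2|e^{ijd}-1|^2$. Hence $\sum_i\E\,Q(d_i)<\infty$, and $Q(d_i)\to0$ almost surely.

The function $Q$ is continuous, and by the choice of $\mathcal J$ its only zeros in $[0,2\pi]$ are the endpoints. So the distance $e_i=\min(d_i,2\pi-d_i)$ tends to zero. The mean value theorem then gives $\ln e_i-\ln e_{i-1}=\ln\Phi'(U_i)+o(1)$. By the law of large numbers, $N^{-1}\ln e_N\to-\gamma(\w)<-\gamma_0$ almost surely.

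Let $N=\lceil\gamma_0^{-1}\ln(1/\e)\rceil$, and now draw $\w$ from $g$ and $x_0$ uniformly. By dominated convergence, the event $\{\w\in\Omega,\ e_N\leq\e\}$ has probability greater than $p$ for all small $\e$.

\emph{Step 3: the pauses.} Fix such an $\e$. Deliver $N$ pulses, preceded by independent pauses $\tau_1,\dots,\tau_N$ that are uniform on $[0,\tau]$. The phases after the pulses obey the recursion of Step 2 with $\xi_i=\w\tau_i$. Modulo $2\pi$, the joint law of these shifts is within $2\pi N/(\w\tau)$ of the uniform law in total variation. For large $\tau$, the event of Step 2 therefore still has probability greater than $p$. By Fubini's theorem, the same is true for some fixed choice of the pauses.

Let $\t^*(\w)$ be the final phase of the neuron that starts at $0$. The stimulus is then feasible for \eqref{eq:problem}, smooth and charge-balanced. Its power is
\[
N\lambda^2\int\psi^2dt\leq\frac{W(p)+\delta}{c_0}\ln\frac1\e+O(1).
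\]
Letting $\e\to0$ and then $\delta\to0$ completes the proof.
\end{proof}

For example, take sinusoidal neurons with $z_d=1$ and frequencies uniform on $[1,2]$, so that $W(p)=p$. Resetting $90\%$ of them costs asymptotically $1.146\ln(1/\e)$, or $2.64$ units of power per decimal digit of precision. For a single neuron with a fixed spiking time, the amplitude bound decides feasibility \cite{DL}. Here the duration is free, and the bound does not change the leading term.

\subsubsection{Finitely Many Neurons with Prescribed Spike Counts}
Theorem~\ref{thm:main} also applies to the direct analogue of the problem in \cite{DL}, where finitely many neurons start from a spike. The reason is that they confine the trajectories at all intermediate frequencies.

\begin{theorem}
\label{thm:finite}
Let neurons \eqref{eq:model} with frequencies $\w_1<\dots<\w_N$ start at $\t_j(0)=0$ and reach the lifted phases $\t_j(T)=2\pi s_j$, $s_j\in\R$. With $\Delta_j=\w_{j+1}-\w_j$ and $[x]_+=\max(x,0)$,
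\begin{equation}
\label{eq:finite}
E\geq\frac1{2\pi c_+}\sum_{j=1}^{N-1}\Delta_j\Big[\Delta_jT-4\pi(s_{j+1}-s_j+1)\ln2\Big]_+ .
\end{equation}
In particular, let $I\in L^2_{\rm loc}[0,\infty)$, and let $\Omega_1,\Omega_2,\dots$ be disjoint intervals on each of which the rate $\lim_{T\to\infty}\t(T)/T$ exists and is a finite constant. Then
\begin{equation}
\label{eq:tongues}
\sum_i|\Omega_i|^2\leq2\pi c_+\liminf_{T\to\infty}\frac1T\int_0^TI^2dt .
\end{equation}
\end{theorem}

\begin{proof}
Apply the same stimulus to the incoherent population. For $\w\in[\w_j,\w_{j+1}]$ and $x\in[0,2\pi]$, the comparison principle gives $2\pi s_j\leq\Theta^\w_T(x)\leq2\pi(s_{j+1}+1)$. The mean displacement $\w T+D(\w)$ therefore stays within $\pi(s_{j+1}-s_j+1)$ of a constant on this interval.

Let $\chi$ be the indicator of the interval. On it, $H\chi=\pi^{-1}\ln[(\w-\w_j)/(\w_{j+1}-\w)]$, so
\[
\int\chi H\chi\,d\w=0,\qquad\int\w\,\chi H\chi\,d\w=\frac{\Delta_j^2}{2\pi},\qquad\int\chi|H\chi|\,d\w=\frac{2\Delta_j\ln2}{\pi}.
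\]
Since the left side of \eqref{eq:one} is nonnegative,
\[
\int_{\w_j}^{\w_{j+1}}h_T\,d\w\geq-\int D\,\chi H\chi\,d\w\geq\frac{\Delta_j^2T}{2\pi}-2\Delta_j(s_{j+1}-s_j+1)\ln2 .
\]
The integral on the left is also nonnegative. Summing over $j$ and using Theorem~\ref{thm:main} gives \eqref{eq:finite}. For \eqref{eq:tongues}, apply \eqref{eq:finite} to the endpoints of compact subintervals of finitely many $\Omega_i$. Across each of them $s_{j+1}-s_j=o(T)$. Divide by $T$, let $T\to\infty$, and take the supremum over the subintervals.
\end{proof}

For a periodic stimulus, \eqref{eq:tongues} bounds the widths of all Arnold tongues together, with no assumption of weak forcing. It is a nonlinear counterpart of the estimates for spectral gaps in \cite{Korotyaev}.

\subsection{Coupled Networks}
We now let the neurons interact through their mean field,
\begin{equation}
\label{eq:network}
\dot\t=\w+v(t,\t),\qquad v=Z(\t)I(t)+\int_\T K(\t,\phi)\,\varrho(t,\phi)\,d\phi,\qquad\varrho=\int_\R g\rho\,d\w .
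\end{equation}
We assume that $K\in C^1(\T^2)$ is balanced, meaning that $\int K(\t,\phi)\,d\phi$ does not depend on $\t$. Incoherence is then stationary when $I=0$. This class includes every Kuramoto--Daido coupling $K=\Gamma(\t-\phi)$. Solutions are understood as densities transported by the flow of their own field $v$.

The gain $\kappa$ of the coupling is the norm on $L^2(\T)$ of the integral operator with kernel $\partial_\t K$. We take $g$ to be a bounded density on $\R$ and set $m=\|g+iHg\|_{L^\infty}$, which we assume finite. Since $\varrho-1/2\pi=n_g$, balance gives
\begin{equation}
\label{eq:gain}
\|v_\t\|\leq\sqrt{aE}+\kappa\|n_g\| .
\end{equation}

For sinusoidal coupling without a stimulus, Dietert proved global decay of the order parameter below an explicit threshold \cite{Dietert}; see also \cite{FGG,DF}. His energy method uses the single harmonic. With two harmonics, synchronous states can exist below the linear instability threshold \cite{KP}. We distinguish two cases.

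\medskip
\emph{Case I: $\kappa m<1$.} In this range the coupling cannot reduce the order of the required power, and it cannot maintain synchrony once the stimulus fades.

\begin{theorem}
\label{thm:network}
Let $K$ be balanced and $\kappa m<1$.

(i) Starting from incoherence, $S(T)\leq aE/(1-\kappa m)^2$. Consequently \eqref{eq:lower} holds for the network, with $c_+$ replaced by $a/(1-\kappa m)^2$.

(ii) For every initial state with $\mathcal S=\int gh_0\,d\w<\infty$ and every $T$,
\[
\int_0^T\!\!\int_\T\Big(\varrho-\frac1{2\pi}\Big)^2d\t\,dt\leq C\,(aE+\mathcal S),
\]
where $C$ depends only on $\kappa$ and $m$. If $I\in L^2(0,\infty)$, then $\varrho(t)$ converges weakly to the uniform distribution as $t\to\infty$.
\end{theorem}

\begin{proof}
Fix a solution. Its field $v$ meets the assumptions of Section~\ref{sec:sumrule}, and we may use it to transport any densities at any real frequency.

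(i) Lemma~\ref{lem:close}, \eqref{eq:gain} and \eqref{eq:two} give $\sqrt{S(T)}\leq\|v_\t\|\leq\sqrt{aE}+\kappa m\sqrt{S(T)}$, and $S(T)$ is finite. The proof of \eqref{eq:lower} then applies unchanged.

(ii) We claim that, for every $\eta>0$ and any $\rho_0$ transported by $v$,
\begin{equation}
\label{eq:claim}
\|n_g\|\leq(m+2\eta)\Lambda_\eta,\qquad\Lambda_\eta=\|v_\t\|+\sqrt{2\mathcal S/\eta}.
\end{equation}
Suppose first that $\rho_0$ is bounded. Let $\rho^{(0)}$ be the transport of the uniform density, and define
\[
\big(\rho^{(1)},\rho^{(2)}\big)=\begin{cases}\big(\rho,\ \rho^{(0)}\big),&g(\w)>\eta,\\
\big(\rho^{(0)},\ \frac g\eta\rho+(1-\frac g\eta)\rho^{(0)}\big),&g(\w)\leq\eta .\end{cases}
\]
All three families are transported by $v$, and $g\rho=g\rho^{(1)}+\eta(\rho^{(2)}-\rho^{(0)})$. By convexity of the entropy, each has $S(0)\leq\mathcal S/\eta$. Lemma~\ref{lem:close} with $\chi=g$ bounds the contribution of $\rho^{(1)}$ to $\|n_g\|$ by $m\Lambda_\eta$. The same lemma with $\chi=w_R$, applied to $\rho^{(2)}$ and $\rho^{(0)}$, gives
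\[
\Big\|\int_\R w_R\,g\,(\rho-\rho^{(1)})\,d\w\Big\|\leq2\eta\Lambda_\eta .
\]
Letting $R\to\infty$ proves \eqref{eq:claim} for bounded $\rho_0$. For general $\rho_0$, keep $v$ fixed and convolve $\rho_0$ in $\t$ with Poisson kernels. The new data are bounded, have no larger entropy, and converge in $L^1(g\,d\t\,d\w)$. Transport preserves this distance, so \eqref{eq:claim} follows from Fatou's lemma.

In particular, $\|n_g\|<\infty$. Choose $\eta$ with $\kappa(m+2\eta)<1$. Then \eqref{eq:claim} and \eqref{eq:gain} give the stated bound.

If $I\in L^2(0,\infty)$, it follows that each order parameter $\int e^{ik\t}\varrho\,d\t$, $k\neq0$, lies in $L^2(0,\infty)$. Every trajectory satisfies
\[
|\t(t)-\t(s)|\leq(|\w|+\max|K|)\,|t-s|+\max|Z|\,\|I\|_{L^2}\,|t-s|^{1/2}.
\]
By dominated convergence in $\w$, the order parameters are uniformly continuous in time. Hence they tend to zero.
\end{proof}

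\emph{Case II: gains above $1/\sup g$.} Here a coupling with many harmonics can hold a cluster together with no stimulus at all.

\begin{theorem}
\label{thm:sharp}
Let $g$ be continuous and $\kappa_0\sup g>1$. There are a smooth coupling $K=\Gamma(\t-\phi)$ of gain at most $\kappa_0$ and a bounded initial density such that, for $I=0$, $\varrho(t)$ does not converge weakly to the uniform distribution.
\end{theorem}

\begin{proof}
Choose $g_0>1/\kappa_0$ and an interval $[\w_0-\beta,\w_0+\beta]$ on which $g\geq g_0$. Set
\[
\mu=2\beta g_0,\qquad c=\beta(\kappa_0g_0-1),\qquad d=\frac\pi2\min\Big(\mu,\frac c{\kappa_0}\Big),
\]
so that $\kappa_0\mu=2(\beta+c)$. For $0<\delta\leq d/2$, let $\varphi$ be a smooth even probability density on $\R$ supported in $[-\delta,\delta]$, and let $\Psi$ be its odd primitive. Let $\Gamma$ be the odd periodic function with
\[
\Gamma'(x)=\kappa_0\Big[\frac1{2\pi}-\sum_{j\in\mathbb Z}\varphi(x+2\pi j)\Big].
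\]
The Fourier transform of $\varphi$ is bounded by $1$, so the gain is at most $\kappa_0$. Start all neurons uniformly on $[-\delta,\delta]$.

The population contains a cluster of mass $\mu$ whose frequencies are uniform on the chosen interval. Let $(\t,\w)$ and $(\tilde\t,\tilde\w)$ be independent members of the cluster, with lifted phases. Put $y=\t-\E\t$, $V=\E y^2$ and $G=\E|\t-\tilde\t|$. Since $\varphi\geq0$, on $\R$ we can write
\[
v(t,x)=\frac{\kappa_0x}{2\pi}-2(\beta+c)\,\E\Psi(x-\tilde\t)-F(t,x),
\]
with $F$ nondecreasing in $x$.

We estimate the terms of $\dot V/2=\E[y\w]+\E[y\,v(t,\t)]$. The average of $\beta\,\mathrm{sgn}(\w-\tilde\w)$ over $\tilde\w$ is $\w-\w_0$, and $x\Psi(x)\geq(|x|-\delta)/2$. Symmetrizing in the two members gives
\[
\E[y\w]=\frac\beta2\,\E\big[(\t-\tilde\t)\,\mathrm{sgn}(\w-\tilde\w)\big]\leq\frac{\beta G}2,\qquad
\E\big[y\,\Psi(\t-\tilde\t)\big]\geq\frac{G-\delta}4,\qquad\E[yF(t,\t)]\geq0 .
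\]
As long as $|y|\leq d$ throughout the cluster, we have $V\leq d\,\E|y|\leq dG$. Therefore
\[
\dot V\leq\frac{\kappa_0}\pi V-cG+(\beta+c)\delta\leq-\frac{c}{2d}V+(\beta+c)\delta,
\]
and so $V\leq V_\delta:=\max\{\delta^2,\ 2d(\beta+c)\delta/c\}$.

Suppose that some member reaches $|y|=d$ at a first time, say with $y=d$. It has the largest phase in the cluster, so $F(t,\t)\geq\E F(t,\tilde\t)$ and $\Psi(\t-\tilde\t)\geq0$. By Chebyshev's inequality, $\Psi(\t-\tilde\t)=\frac12$ with probability at least $1-4V_\delta/d^2$. The average of $\Psi$ over both members is zero, so this member has
\[
\dot y\leq\beta+\frac{\kappa_0d}{2\pi}-(\beta+c)\Big(1-\frac{4V_\delta}{d^2}\Big)\leq-\frac{3c}4+\frac{4(\beta+c)V_\delta}{d^2}.
\]
For small $\delta$ this is negative, a contradiction. The case $y=-d$ is symmetric. Thus at all times an arc of length $2d$ carries mass at least $\mu$, whereas its uniform measure is $d/\pi\leq\mu/2$.
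\end{proof}

The two cases meet for the usual frequency distributions. Suppose that $g(\w)=\frac1{2\pi}\int\hat g(\xi)e^{i\xi(\w-\w_0)}d\xi$ with $\hat g\geq0$ integrable, as for Lorentzian, Gaussian and symmetric triangular densities. Then $g+iHg=\frac1\pi\int_0^\infty\hat g(\xi)e^{i\xi(\w-\w_0)}d\xi$, so $m=g(\w_0)=\sup g$. For these densities, $1/\sup g$ is the largest threshold on the gain for which Theorem~\ref{thm:network}(ii) holds for all balanced couplings. It is half of the gain at which incoherence becomes linearly unstable in the classical Kuramoto model. For that particular coupling, \cite{Dietert} gives the better threshold.

\section{Conclusion and Future Work}
\label{sec:conclusion}
For uncoupled, initially incoherent neurons with a common $C^1$ PRC, we showed that the power of a stimulus and the total entropy it removes are comparable, with optimal constants. Under the assumptions of Theorem~\ref{thm:law}, the cost of resetting a population is therefore of the order of its bandwidth times the logarithm of the precision. Longer or stronger stimuli do not lower this order, and neither does balanced coupling with $\kappa m<1$.

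Several questions remain. The constants in \eqref{eq:law} differ in general, and we found the exact limit only for the sinusoidal PRC. Our construction lets the target phase depend on the frequency and does not control the duration. For simultaneous spiking, $\t^*\equiv0$, we have only the lower bound, and the true cost may be larger. Finally, the overtaking identity \eqref{eq:cross} requires a common PRC and no intrinsic noise. It does not cover theta neurons with different baseline currents, whose PRC amplitude varies with the frequency, or conductance-based models driven far from their limit cycles.

\begin{thebibliography}{99}
\bibitem{Brown04} E. Brown, J. Moehlis, and P. Holmes, On the phase reduction and response dynamics of neural oscillator populations, Neural Comput. \textbf{16}, 673 (2004).
\bibitem{Moehlis06} J. Moehlis, E. Shea-Brown, and H. Rabitz, Optimal inputs for phase models of spiking neurons, J. Comput. Nonlinear Dyn. \textbf{1}, 358 (2006).
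\bibitem{DL} I. Dasanayake and J.-S. Li, Optimal design of minimum-power stimuli for spiking neurons, arXiv:1011.3842.
\bibitem{LDR} J.-S. Li, I. Dasanayake, and J. Ruths, Control and synchronization of neuron ensembles, arXiv:1111.6306.
\bibitem{Harada10} T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss, Optimal waveform for the entrainment of a weakly forced oscillator, Phys. Rev. Lett. \textbf{105}, 088301 (2010).
\bibitem{ZL} A. Zlotnik and J.-S. Li, Optimal entrainment of neural oscillator ensembles, arXiv:1202.5080.
\bibitem{MM} B. Monga and J. Moehlis, Phase distribution control of a population of oscillators, Physica D \textbf{398}, 115 (2019).
\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action, Chaos \textbf{19}, 043104 (2009).
\bibitem{TT} T. Tao and C. Thiele, Nonlinear Fourier analysis, arXiv:1201.5129.
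\bibitem{Denisov} S. A. Denisov, Continuous analogs of polynomials orthogonal on the unit circle and Krein systems, Int. Math. Res. Surv. \textbf{2006}, 54517 (2006).
\bibitem{Epstein} C. L. Epstein, Minimum energy pulse synthesis via the inverse scattering transform, J. Magn. Reson. \textbf{167}, 185 (2004).
\bibitem{Korotyaev} E. Korotyaev, A priori estimates for the Hill and Dirac operators, arXiv:math/0701437; E. Korotyaev and P. Kargaev, Estimates for periodic Zakharov--Shabat operators, arXiv:0803.2200.
\bibitem{GK} A. Gorodetski and V. Kleptsyn, Log H\"older continuity of the rotation number, arXiv:2410.15462.
\bibitem{Bony} J.-M. Bony, Solutions globales born\'ees pour les mod\`eles discrets de l'\'equation de Boltzmann, en dimension 1 d'espace, Journ\'ees \'Equations aux D\'eriv\'ees Partielles (1987).
\bibitem{Duren} P. L. Duren, \emph{Univalent Functions} (Springer, New York, 1983).
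\bibitem{Antonov} V. A. Antonov, Modeling of processes of cyclic evolution type. Synchronization by a random signal, Vestnik Leningrad. Univ. Mat. Mekh. Astronom., no.~2, 67 (1984).
\bibitem{Nakao} H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, Synchrony of limit-cycle oscillators induced by random external impulses, Phys. Rev. E \textbf{72}, 026220 (2005).
\bibitem{Dietert} H. Dietert, Stability and bifurcation for the Kuramoto model, arXiv:1411.3752.
\bibitem{FGG} B. Fernandez, D. G\'erard-Varet, and G. Giacomin, Landau damping in the Kuramoto model, arXiv:1410.6006.
\bibitem{DF} H. Dietert and B. Fernandez, The mathematics of asymptotic stability in the Kuramoto model, arXiv:1801.01309.
\bibitem{KP} M. Komarov and A. Pikovsky, Multiplicity of singular synchronous states in the Kuramoto model of coupled oscillators, Phys. Rev. Lett. \textbf{111}, 204101 (2013).
\end{thebibliography}
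\end{document}
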